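# Robust chaos in a pair of repressilators coupled by quorum sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 14-dimensional model of two identical synthetic genetic clocks that exchange an autoinducer. The model serves as a chaotic test case for parameter estimation, but its chaos has been known only from simulations. We prove that it is chaotic in two regimes. First, for the standard protein lifetimes and every sufficiently large Hill coefficient, there are open sets of parameters and initial conditions on which every trajectory has a positive Lyapunov exponent. This chaos has no periodic windows, has positive entropy, and survives small multiplicative Wiener noise for exponentially long times. It comes from a Lorenz attractor that modulates the anti-phase oscillation of the two cells. Second, for equal lifetimes and every Hill coefficient above two, including the standard value 2.6, the model has positive topological entropy on an open set of parameters.

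**Keywords:** repressilator; quorum sensing; Lorenz attractor; Lyapunov exponent; topological entropy.

## 1 Introduction

Synthetic biology builds small gene circuits in order to learn which behaviours a given wiring can produce. One of the best known is the repressilator [1], a ring of three genes, each repressing the next. Garcia-Ojalvo, Elowitz and Strogatz [2] proposed to couple such clocks through a diffusing autoinducer (AI). Ullner et al. [3, 4] changed the wiring so that the coupling is phase-repulsive, and observed chaos in two identical cells. Later numerical work found large chaotic regions in a reduced version of the model [5, 6].

Mariño, Míguez and Zaikin [7] added multiplicative noise to the two-cell model and developed a Bayesian method to estimate its parameters. Their study starts from two observations supported by phase portraits: the deterministic model is chaotic, and weak noise preserves the chaos. To our knowledge, neither has been proved for any parameter value. The ring alone cannot be chaotic, since it obeys a Poincaré–Bendixson theorem [8]. Moreover, a numerically observed strange attractor may hide stable periodic orbits at arbitrarily close parameters. This matters when the parameters are known only through a posterior distribution.

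In this paper we prove both observations on an open set of parameters (Theorem 1). Every trajectory in an open region has a positive Lyapunov exponent, so that region contains no stable periodic orbit. The result concerns the full equations with the standard protein lifetimes, and requires a large Hill coefficient. A different argument gives positive topological entropy for every Hill coefficient above two (Theorem 2). Both constructions are asymptotic, and neither covers the particular parameter vector simulated in [7].

Rigorous chaos is known for coupled Brusselators [9], for diffusively coupled systems with a freely chosen coupling matrix [10], and for some gene networks with step nonlinearities [11]. Robust chaos has been obtained for four phase oscillators with a suitably chosen coupling function [12]. Here there are only two cells, and the circuit fixes the form of the coupling.

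We borrow several ideas. The passage from a symmetric triple-zero eigenvalue to the Shimizu–Morioka system follows [13]. Persistence of Lorenz attractors under periodic perturbation is due to Turaev and Shilnikov [14]. Amplitude equations for two oscillators are studied in [15], and Lorenz dynamics in a related dimer appears in [16]. Theorem 2 uses a large-parameter limit in the spirit of [17] and the perturbation method of [18]. The main new step in Theorem 1 is to show that a slowly degraded AI creates the triple-zero eigenvalue, with the signs needed for an attractor.

Section 2 describes the model and the notion of chaos. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Section 5 concludes.

## 2 Intercellular network model

### 2.1 Modified repressilator

Let $f(X)=\alpha/(1+X^m)$. In cell $j=1,2$, the mRNAs $a_j,b_j,c_j$, the proteins $A_j,B_j,C_j$ and the AI $S_j$ satisfy

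$$
\begin{aligned}
\dot a_j&=-a_j+f(C_j), & \dot A_j&=\beta_a(a_j-A_j),\\
\dot b_j&=-b_j+f(A_j), & \dot B_j&=\beta_b(b_j-B_j),\\
\dot c_j&=-c_j+f(B_j)+\frac{\kappa S_j}{1+S_j}, & \dot C_j&=\beta_c(c_j-C_j),\\
\dot S_j&=-k_{s0}S_j+k_{s1}B_j-\eta(S_j-Q\bar S), & \bar S&=\tfrac12(S_1+S_2).
\end{aligned}\tag{1}
$$

All ten parameters are positive and $Q<1$. The standard values in [7] include $m=2.6$, $\beta_a=0.85$ and $\beta_b=\beta_c=0.1$. The stochastic model of [7] adds an Itô term $\sigma_kx_k\,dW_k$ to the equation for each coordinate $x_k$. We write $\phi_t$ for the deterministic flow and $\Phi_t$ for the stochastic one.

The mean and the difference of $S_1,S_2$ decay at the rates

$$k_+=k_{s0}+\eta(1-Q),\qquad k_-=k_{s0}+\eta .$$

Every pair $0<k_+<k_-$ occurs: take $k_{s0}=k_+/2$, $\eta=k_--k_+/2$ and $Q=(k_--k_+)/\eta$.

### 2.2 Pseudohyperbolic attracting sets

An *attracting set* is a nonempty, compact, invariant, asymptotically stable set. Following [14], we call it *pseudohyperbolic of index $k$* if it carries a continuous invariant splitting $E^s\oplus E^c$, with $\dim E^c=k$, such that for some $K,\lambda>0$ and all $t\ge0$,

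$$
\begin{gathered}
\|D\phi_t|_{E^s}\|\le Ke^{-\lambda t},\qquad
\|D\phi_t|_{E^s}\|\,\|(D\phi_t|_{E^c})^{-1}\|\le Ke^{-\lambda t},\\
|\det D\phi_t|_{E^c}|\ge K^{-1}e^{\lambda t}.
\end{gathered}\tag{2}
$$

Besides centre manifold and normal form theory [19], Theorem 1 uses two published results.

**(R1)** For some $\mu_1,\mu_2>0$, the Shimizu–Morioka system

$$\dot X=Y,\qquad \dot Y=X-\mu_1Y-XZ,\qquad \dot Z=-\mu_2Z+X^2\tag{3}$$

has a geometric Lorenz attractor. This is the computer-assisted theorem of Capiński, Turaev and Zgliczyński [20]. In particular, (3) has a pseudohyperbolic (singular hyperbolic) attracting set of index 2; see [14, 21].

**(R2)** Let a $C^1$ diffeomorphism $F$ have a compact invariant set with a dominated splitting $E^s\oplus E^c$. For Lebesgue almost every point attracted to this set, every limit $\pi$ of its empirical measures has entropy at least $\int\log|\det DF|_{E^c}|\,d\pi$ (Crovisier, Yang and Zhang [22]).

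The next lemma transfers property (2) between systems. Its proof is in the Appendix.

**Lemma 1.**

(a) *Let $\Lambda$ be a pseudohyperbolic attracting set of index $k$. There are a bounded open set $U\supset\Lambda$ and $T>0$ such that any maps $F_1,F_2,\dots$ sufficiently close to $\phi_T$ in $C^1(\bar U)$ send $\bar U$ into $U$ and satisfy*
$$\|D(F_n\circ\dots\circ F_1)(x)\|\ge2^{n/k}\qquad(x\in U,\ n\ge1).$$
*Every $C^1$-close vector field has a pseudohyperbolic attracting set of index $k$ that attracts $U$.*

(b) *Suppose an equilibrium has no eigenvalue with positive real part. For nearby parameters, a pseudohyperbolic attracting set of the flow on the centre manifold, if close enough to the equilibrium, is one for the full flow, with the same index.*

(c) *Suppose $\dot\xi=F(\xi)$ has a pseudohyperbolic attracting set of index $k$, and let $H$ be smooth. Then the system*
$$\dot\varphi=\Omega+H(\xi)+R_1(\varphi,\xi),\qquad\dot\xi=F(\xi)+R_2(\varphi,\xi),\qquad\varphi\in\mathbb R/2\pi\mathbb Z,$$
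*has one of index $k+1$ whenever $R_1,R_2$ are small in $C^1$. The required smallness does not depend on $\Omega\in\mathbb R$.*

## 3 Analysis

We find a suitable Hopf point of one ring (Lemma 2), reduce (1) to five amplitude equations (Lemma 3), and locate system (3) inside them (Lemma 4).

### 3.1 Notation

The *core* is the system of six mRNA and protein equations of one cell, with $\kappa S/(1+S)$ replaced by a constant $u>0$. It has a unique equilibrium, given by $A=f(C)$, $B=f(A)$ and $C=f(B)+u$. For $X\in\{A,B,C\}$ put

$$\xi_X=\frac{mX^m}{1+X^m},\qquad q_X=\frac{m-1}2-\xi_X,\qquad r_X=q_X^2-\frac{m^2-1}{12}.$$

Differentiation gives

$$f(X(1+x))=f(X)\left[1-\xi_X(x+q_Xx^2+r_Xx^3)+O(x^4)\right].\tag{4}$$

Let $\rho=f(B)/C$. The loop gain is $G=|f'(A)f'(B)f'(C)|=\rho\,\xi_A\xi_B\xi_C$. The characteristic equation of the core is $P(s)+G=0$, where

$$P(s)=\prod_{n=1}^6(1+s/d_n),\qquad(d_1,\dots,d_6)=(1,1,1,\beta_a,\beta_b,\beta_c).$$

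Along the positive imaginary axis, $\arg P$ increases from $0$ to $3\pi$. Hence there is exactly one $\omega>0$ with $P(i\omega)<0$. Set $G_0=-P(i\omega)>1$. The roots are stable at $G=0$ and first meet the imaginary axis at $G=G_0$. There they are $\pm i\omega$ and four stable roots, and we call $(\alpha,u)$ a *Hopf point*. The derivative of the root $i\omega$ with respect to $\log G$ is

$$\nu=\frac{P(i\omega)}{P'(i\omega)}=\Big(\sum_n\frac1{d_n+i\omega}\Big)^{-1}=|\nu|e^{i\psi},\qquad0<\psi<\frac\pi2 .$$

At a Hopf point, take a normal form coordinate $w$ on the centre manifold of the core:

$$\dot w=i\omega w+l|w|^2w+O(|w|^4).$$

Let $M$ be the coefficient of $|w|^2$ in the relative deviation of $B$ from equilibrium. Rescaling $w$ multiplies $l$ and $M$ by the same positive number.

A subscript $u$ denotes a logarithmic derivative of equilibrium values, as in $B_u=\partial\log B/\partial\log u$. The equilibrium equations yield

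$$C_u=\frac{1-\rho}{1+G},\qquad B_u=\xi_A\xi_CC_u,\qquad G_u=2C_u\,(q_C-\xi_Cq_A+\xi_A\xi_Cq_B).\tag{5}$$

### 3.2 Assumption and preliminary results

Put $W=P(2i\omega)/P(i\omega)-1$. Our only assumption concerns $\beta_a,\beta_b,\beta_c$.

**Assumption 1.** $(G_0-1)\,|W|\cos\psi>G_0+1$.

**Remark 1.** The standard values satisfy Assumption 1. The sum $\sum_n\arctan(x/d_n)$ is below $3.12$ at $x=0.21$ and above $3.19$ at $x=0.22$. So $0.21<\omega<0.22$, and

$$G_0>1+2.1^2>5,\qquad |W|\ge\prod_n\Big(1+\frac{3\omega^2}{d_n^2+\omega^2}\Big)^{1/2}-1>3.44\cdot1.12^2-1>3,$$

$$\tan\psi=\frac{\sum_n\omega^2/(d_n^2+\omega^2)}{\sum_n\omega d_n/(d_n^2+\omega^2)}<\frac{2}{1.5}.$$

Thus $\frac{G_0-1}{G_0+1}|W|\cos\psi>\frac23\cdot3\cdot\frac35>1$.

**Lemma 2.** *Under Assumption 1, for every sufficiently large $m$ there is a Hopf point at which*
$$B_u>1,\qquad G_uM>0,\qquad l=-|l|e^{i\chi}\ne0\quad\text{with}\quad\psi<\chi<\pi/2 .$$

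**Proof.** For $t\in[\frac32\log m,\frac52\log m]$, define $C$ and $A$ by $\xi_C=t$ and $\xi_A=2G_0/t$. Put $\alpha=A(1+C^m)$ and $B=f(A)$. Uniformly in $t$, as $m\to\infty$, we have $A,C,\alpha\to1$ and

$$B^m=A^m\,\frac{(1-\xi_A/m)^m}{(1-t/m)^m}\sim\frac{2G_0e^t}{tm}\to\infty .$$

It follows that $\xi_B\sim m$ and $\rho\xi_B\sim m^2te^{-t}/(2G_0)$. The last quantity tends to infinity at the left end of the interval and to zero at the right end. Choose $t$ with $\rho\xi_B=1/2$. Then $\rho\to0$, the rate $u=C(1-\rho)$ is positive, and $G=G_0$. We have constructed a Hopf point.

By (5), $B_u\to2G_0/(1+G_0)>1$. Also $G_u<0$ for large $m$, because $\xi_Cq_A\sim tm/2$ while the other two terms in the bracket are $O(m)$.

To compute $l$ and $M$, multiply the relative deviations of $a,A$ by $m$, and those of $b,B,c,C$ by $mt$. Call the scaled protein deviations $X_A,X_B,X_C$. We have $|q_X|\le m$, $|r_X|\le m^2$, $q_A/m\to\frac12$ and $r_A/m^2\to\frac16$. By (4), the 3-jet of the core converges to that of the system whose production terms for $a,b,c$ are

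$$-X_C,\qquad-2G_0(e^{X_A}-1),\qquad-\tfrac12X_B .$$

Its linear part does not change with $m$. Since $l$ and $M$ depend continuously on the jet, it suffices to prove the strict inequalities for the limit system. There $X=X_A$ solves

$$P(d/dt)X=-G_0(e^X-1).$$

Substitute $X=w+\bar w+X_0|w|^2+X_2w^2+\bar X_2\bar w^2+O(|w|^3)$. Comparing the coefficients of $|w|^2$, $w^2$ and $|w|^2w$ gives

$$X_0=-\frac{G_0}{1+G_0},\qquad X_2=\frac1{2W},\qquad l=\nu\Big(X_0+X_2+\frac12\Big)=-\frac\nu2\Big(\frac{G_0-1}{G_0+1}-\frac1W\Big).$$

The coefficient of $|w|^2$ in $X_B$ is $2X_0<0$. Hence $M<0$ and $G_uM>0$.

Each factor $(d_n+2i\omega)/(d_n+i\omega)$ has argument in $(0,\pi/6)$, so $\operatorname{Im}W>0$. The last bracket therefore has positive argument. That argument is at most $\arcsin\frac{G_0+1}{(G_0-1)|W|}$, which is less than $\pi/2-\psi$ by Assumption 1. ∎

Fix $m$ and a Hopf point $(\alpha,u_0)$ as in Lemma 2. We keep three free parameters $\mu\in\mathbb R$, $k_->0$ and $S_0>0$, and write

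$$v=\frac1{1+S_0}\in(0,1),\qquad\gamma=1-vB_u .$$

For small $\epsilon$ set

$$k_+=\epsilon,\qquad\kappa=u_0e^{\epsilon\mu}\,\frac{1+S_0}{S_0},\qquad k_{s1}=\frac{\epsilon S_0}{B},\tag{6}$$

where $B$ is the core equilibrium for $u=u_0e^{\epsilon\mu}$. Then (1) has a symmetric equilibrium with $S_1=S_2=S_0$. At $\epsilon=0$ its eigenvalues are $0$, two copies of $\pm i\omega$, and nine with negative real part.

**Lemma 3.** *The centre manifold has coordinates $(\sqrt\epsilon\,w_1,\sqrt\epsilon\,w_2,\epsilon z)\in\mathbb C^2\times\mathbb R$ in which, in the time $\epsilon t$,*

$$
\begin{aligned}
w_j'&=\Big(\frac{i\omega}\epsilon+\zeta_0+\nu G_u(\mu+z)+l|w_j|^2\Big)w_j+\zeta w_{3-j}+O(\sqrt\epsilon),\\
z'&=-\gamma z+\frac{vM}2\big(|w_1|^2+|w_2|^2\big)+O(\sqrt\epsilon).
\end{aligned}\tag{7}
$$

*The error bounds hold in $C^1$ on compact sets. The constants $\zeta_0$ and $\zeta\ne0$ are smooth functions of $(v,k_-)$, and*
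$$\zeta=-|\zeta|e^{i\theta},\qquad\theta=\psi+\arctan(k_-/\omega).$$

**Proof.** Take a $C^6$ parameter-dependent centre manifold that is symmetric under exchange of the cells. We first use unscaled coordinates, giving weight 1 to $w_j,\bar w_j$ and weight 2 to $z,\epsilon$. We need $\dot w_j$ up to weight 3 and $\dot z$ up to weight 4.

Let $z$ be the logarithm of $\bar S/(1+\bar S)$, minus its equilibrium value. At $\epsilon=0$ we have $S_1=S_2$ on the centre manifold, $z$ is constant, and the cells are independent cores with $u=u_0e^z$. In their $z$-dependent normal form coordinates,

$$\dot w_j=(i\omega+\nu G_uz+l|w_j|^2)w_j$$

up to terms of weight at least 4.

Keep the equilibrium at the origin as $\epsilon$ varies. The only new terms of weight at most 3 in $\dot w_j$ are $\epsilon$ times linear forms in $w,\bar w$. From $\dot{\bar S}=\epsilon\,[S_0(B_1+B_2)/(2B)-\bar S]$ we get, up to weight 4,

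$$\dot z=\epsilon\Big[-z+vB_uz+\frac{vM}2\big(|w_1|^2+|w_2|^2\big)+\text{multiples of }w_j,\bar w_j,w_j^2,\bar w_j^2\Big].$$

The last group of terms is nonresonant, as are the terms $\epsilon\bar w_k$ in $\dot w_j$. Remove them by the usual polynomial substitutions, which differ from the identity by $O(\epsilon|w|)$. These change the remaining terms only at higher weight.

It remains to identify the terms $\epsilon w_k$ in $\dot w_j$. By symmetry, they are determined by the eigenvalues $s_\pm$ near $i\omega$ of the modes $w_1=\pm w_2$. Linearising (1) in these modes gives

$$P(s)+G-\frac{\epsilon\,v(1+G)B_u}{s+k_\pm}=0 .$$

With $J=v(1+G_0)B_u/G_0>0$, we obtain

$$s_+=i\omega+\epsilon\nu\Big(\mu G_u-\frac J{i\omega}\Big)+O(\epsilon^2),\qquad s_-=i\omega+\epsilon\nu\Big(\mu G_u-\frac J{i\omega+k_-}\Big)+O(\epsilon^2).$$

Replace $w_2$ by $-w_2$, so that $w_1=w_2$ now describes anti-phase motion. The average of $s_\pm$ determines $\zeta_0$, and

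$$\zeta=\lim_{\epsilon\to0}\frac{s_--s_+}{2\epsilon}=\frac{\nu Jk_-}{2i\omega(i\omega+k_-)} .$$

This has the stated argument. After scaling, all omitted terms are $O(\sqrt\epsilon)$ in $C^1$. ∎

Drop the error terms in (7). The resulting system commutes with a common rotation of $w_1$ and $w_2$, so we pass to the quotient. Write $l=-l_1+il_2$ and $\zeta=\zeta_1+i\zeta_2$, and define

$$I=|w_1|^2+|w_2|^2,\qquad x=\frac{|w_1|^2-|w_2|^2}I,\qquad h+iy=\frac{2w_1\bar w_2}I .$$

Near $w_1=w_2\ne0$ we have $h=\sqrt{1-x^2-y^2}$. Let $g=2\operatorname{Re}(\zeta_0+\nu G_u(\mu+z))$, let $g_0$ be its value at $z=0$, and put $e_0=G_uM\operatorname{Re}\nu$. By Lemma 2, $l_1>0$ and $e_0>0$. Direct differentiation gives

$$
\begin{aligned}
x'&=-l_1Ix(1-x^2)+2\zeta_2y-2\zeta_1hx,\\
y'&=l_1Ix^2y+(l_2Ih-2\zeta_2)x-2\zeta_1hy,\\
I'&=I\,\big(g-l_1I(1+x^2)+2\zeta_1h\big),\\
g'&=-\gamma(g-g_0)+ve_0I .
\end{aligned}\tag{8}
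$$

**Lemma 4.** *For some choice of $(\mu,k_-,S_0)$, system (8) has a pseudohyperbolic attracting set of index 2 in the region $I>0$, $x^2+y^2<1$.*

**Proof.** *Step 1: a triple-zero eigenvalue.* The constant $g_0$ is affine in $\mu$ with nonzero slope. So, when $\gamma\ne0$, any point

$$(x,y,I,g)=(0,0,I_0,\,l_1I_0-2\zeta_1),\qquad I_0>0,$$

can be made an equilibrium. We use $I_0$, $\theta\in(\psi,\psi+\pi/2)$ and $v\in(0,1)$ as parameters.

The Jacobian there is block diagonal. The $(x,y)$ block has trace and determinant

$$\mathsf T=-l_1I_0-4\zeta_1=l_1(I_1-I_0),\qquad\mathsf D=4|\zeta|^2-2I_0\operatorname{Re}(l\bar\zeta)=4|\zeta|^2(1-I_0/I_2),$$

where

$$I_1=\frac{4|\zeta|\cos\theta}{|l|\cos\chi},\qquad I_2=\frac{2|\zeta|}{|l|\cos(\chi-\theta)},\qquad\frac{I_1}{I_2}=1+\frac{\cos(2\theta-\chi)}{\cos\chi}.$$

The $(I,g)$ block has trace $-(\gamma+l_1I_0)$ and determinant $I_0\mathsf E$, where

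$$\mathsf E=l_1\gamma-ve_0=l_1-v(l_1B_u+e_0).$$

Choose the critical parameters

$$\theta=\frac\pi4+\frac\chi2,\qquad v=\frac{l_1}{l_1B_u+e_0},\qquad I_0=I_1=I_2>0.\tag{9}$$

Lemma 2 gives $\max(\psi,\pi/4)<\theta<\pi/2$ and $0<v<1/B_u<1$. So these values are admissible, and

$$\gamma>0,\qquad\zeta_1<0,\qquad\zeta_1^2<\zeta_2^2.\tag{10}$$

At (9) we have $\mathsf T=\mathsf D=\mathsf E=0$. Three eigenvalues vanish and the fourth is negative.

*Step 2: the unfolding.* Let $-\varkappa$ be the small eigenvalue of the $(I,g)$ block. Then $\varkappa$ equals $\mathsf E$ times a smooth positive function. The function $\mathsf E$ depends only on $v$ and has nonzero derivative. At fixed $v$, the map $(I_0,\theta)\mapsto(\mathsf T,\mathsf D)$ is regular at (9), because $\partial_\theta(I_1/I_2)=-2/\cos\chi\ne0$ there. Hence $(\mathsf T,\mathsf D,\varkappa)$ are local coordinates in parameter space.

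*Step 3: the quadratic terms.* Take a three-dimensional centre manifold that is symmetric under $(x,y)\mapsto(-x,-y)$. Let $\tilde g$ be the deviation of $g$ from equilibrium. Since $\zeta_2\neq0$, we may use the coordinates

$$x,\qquad p=x',\qquad s=\frac{\gamma\log(I/I_0)+\tilde g}{\gamma+l_1I_0}.$$

By symmetry, the reduced system has the form

$$
\begin{aligned}
x'&=p,\\
p'&=-\mathsf Dx+\mathsf Tp+K_1sx+O\big(|sp|+(|x|+|p|)(x^2+p^2+s^2)\big),\\
s'&=-\varkappa s-K_2x^2+O\big(|xp|+p^2+s^2+|s|x^2+x^4\big).
\end{aligned}\tag{11}
$$

We compute $K_1$ and $K_2$ at (9). The centre eigenspace is $\tilde g=l_1(I-I_0)$. On the manifold, therefore, $I=I_0(1+s)$ up to quadratic terms, and $I'$ is of second order. The first two equations of (8) give $x''=\mathsf T(I)x'-\mathsf D(I)x$ up to cubic terms, where $\mathsf T(I),\mathsf D(I)$ are the expressions of Step 1 with $I$ in place of $I_0$. Hence

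$$K_1=4|\zeta|^2>0 .$$

Since $ve_0=l_1\gamma$, the last two equations of (8) give exactly

$$s'=\frac\gamma{\gamma+l_1I_0}\big[-l_1Ix^2+2\zeta_1(h-1)\big].$$

Now $l_1I_0=-4\zeta_1$, and $p=0$ means $y=-\zeta_1x/\zeta_2$ to first order. Using (10),

$$K_2=\frac{\gamma\,|\zeta_1|}{\gamma+l_1I_0}\Big(3-\frac{\zeta_1^2}{\zeta_2^2}\Big)>0 .$$

*Step 4: rescaling.* Take $\mu_1,\mu_2$ from (R1). For small $\delta>0$, Step 2 lets us set

$$\mathsf D=-\delta^2,\qquad\mathsf T=-\mu_1\delta,\qquad\varkappa=\mu_2\delta .$$

Multiply time by $\delta$ and substitute

$$x=\frac{\delta^{3/2}X}{\sqrt{K_1K_2}},\qquad p=\frac{\delta^{5/2}Y}{\sqrt{K_1K_2}},\qquad s=-\frac{\delta^2Z}{K_1}.$$

Then (11) becomes (3), with an error that is $O(\delta)$ in $C^1$ on compact sets. For small $\delta$, (R1) and Lemma 1(a) give a pseudohyperbolic attracting set of (11). It shrinks to the equilibrium as $\delta\to0$, so Lemma 1(b) transfers it to (8). ∎

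### 3.3 Robust chaos

**Theorem 1.** *Let $\beta_a,\beta_b,\beta_c$ satisfy Assumption 1, as the standard values do. For every sufficiently large $m$, the other parameters can be chosen so that (1) has a pseudohyperbolic attracting set of index 3.*

*Moreover, there are an open neighbourhood $\mathcal P$ of this parameter vector in the full ten-dimensional parameter space, a nonempty bounded open set $U\subset(0,\infty)^{14}$, and $T>0$, such that the following hold throughout $\mathcal P$.*

(i) *For every $x\in U$ and $n\ge1$, we have $\phi_{nT}(x)\in U$ and $\|D\phi_{nT}(x)\|\ge2^{n/3}$. Every trajectory starting in $U$ thus has a positive Lyapunov exponent, and none converges to a linearly stable equilibrium or periodic orbit.*

(ii) *For Lebesgue almost every $x\in U$, every limit of the empirical measures of $(\phi_{nT}(x))_{n\ge0}$ has positive entropy.*

(iii) *There is $c_0>0$ such that, if $\sigma=\max_k\sigma_k>0$ is small enough, then with probability at least $1-e^{-c_0/\sigma^2}$,*
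$$\Phi_{nT}(x)\in U\quad\text{and}\quad\|D\Phi_{nT}(x)\|\ge2^{n/3}\qquad\text{for all }x\in U,\ 1\le n\le e^{c_0/\sigma^2}.$$

**Proof.** Fix $(\mu,k_-,S_0)$ as in Lemma 4. In the coordinates $\varphi=\arg w_1$ and $\xi=(x,y,I,g)$, system (7) has the form in Lemma 1(c). Here $\Omega=\omega/\epsilon$, the field $F$ is (8), and the remainders are $O(\sqrt\epsilon)$ in $C^1$. For small $\epsilon>0$, system (7) therefore has a pseudohyperbolic attracting set of index 3.

In the original variables this set lies within $O(\sqrt\epsilon)$ of a positive equilibrium. By Lemma 1(b), it is a pseudohyperbolic attracting set of (1). Fix such an $\epsilon<k_-$. The parameters (6) are admissible by Section 2.1.

Lemma 1(a) now supplies $\mathcal P$, $U$, $T$ and assertion (i). Assertion (ii) follows from (R2) and the last inequality in (2).

For (iii), on $[nT,(n+1)T]$ let $E(t)$ be the diagonal matrix with entries

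$$\exp\!\big(\sigma_k(W_k(t)-W_k(nT))-\tfrac12\sigma_k^2(t-nT)\big).$$

If $\mathcal V$ is the vector field in (1), the substitution $x=E\tilde x$ turns the stochastic equation into $\dot{\tilde x}=E^{-1}\mathcal V(E\tilde x)$. If $E$ stays within a fixed small distance of the identity, the solution map over this interval is close enough to $\phi_T$ in $C^1(\bar U)$ for Lemma 1(a) to apply. By the reflection principle, this fails with probability at most $e^{-2c_0/\sigma^2}$, for some $c_0>0$ and all small $\sigma$. A union bound over $e^{c_0/\sigma^2}$ intervals finishes the proof. ∎

**Remark 2.** By Lemma 1(a), the conclusions also survive every $C^1$-small change of the equations. In particular, the two cells need not be exactly identical.

## 4 Moderate Hill coefficients

We now show that steep repression is not needed for positive entropy. With strong promoters, each pulse of $B$ leaves a residue of AI that limits the size of the next pulse. In logarithmic variables this produces a tent map.

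**Theorem 2.** *Let $m>2$ and $\beta_a=\beta_b=\beta_c=1$. For a nonempty open set of the remaining parameters, (1) has a compact invariant set with positive topological entropy. This persists under small changes of $m,\beta_a,\beta_b,\beta_c$.*

**Proof.** *Step 1: scaling.* Restrict to the invariant subspace on which the two cells agree. Divide the mRNAs and proteins by $\alpha^{1/(m+1)}$ and put $V=\kappa\alpha^{-1/(m+1)}S$. Take $k_+=k\in(0,1)$, $\kappa=\alpha$ and $k_{s1}=e^{-L}/\alpha$. As $\alpha\to\infty$, the vector field converges in $C^1$, on compact subsets of the positive orthant, to

$$
\begin{gathered}
\dot a=C^{-m}-a,\qquad\dot b=A^{-m}-b,\qquad\dot c=B^{-m}+V-c,\\
\dot A=a-A,\qquad\dot B=b-B,\qquad\dot C=c-C,\qquad\dot V=e^{-L}B-kV .
\end{gathered}\tag{12}
$$

It suffices to find, for some $k$ and $L$, a horseshoe of (12) that persists under perturbation.

Put $\hat X=L^{-1}\log X$ for each variable, and $\tau=t/L$. Every equation has the form $\dot X=e^{Lg_L}-rX$, with $r=1$ or $r=k$, and solution

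$$e^{L\hat X(\tau)}=e^{L(\hat X(0)-r\tau)}+L\int_0^\tau e^{L(g_L(s)-r(\tau-s))}\,ds.\tag{13}$$

We call $g_L$ the *input*. Up to $O(1/L)$, the inputs of $\hat a,\hat b,\hat c,\hat V$ are

$$-m\hat C,\qquad-m\hat A,\qquad\max(-m\hat B,\hat V),\qquad\hat B-1 .$$

The input of a protein is its mRNA. Suppose $g_L\to g$ uniformly, with $g$ continuous, and $\hat X(0)\to X_0\ge g(0)$. Laplace's estimate in (13) gives, uniformly in $\tau$,

$$\hat X(\tau)\to\max\Big\{X_0-r\tau,\ \max_{s\le\tau}\big(g(s)-r(\tau-s)\big)\Big\}.\tag{14}$$

So in the limit a variable either follows its input or decays freely with slope $-r$. To deduce free decay from (13), an upper bound on the input is enough.

*Step 2: one limiting cycle.* Let $\Gamma(x)$ be the state

$$\hat a=\hat A=(m^2-1)x,\qquad\hat b=\hat B=\hat c=\hat C=0,\qquad\hat V=-(m+k)x,$$

and put $x_*=1/(m+m^2(m-1)^2)$. Let $k$ be small and let $(y,q)$ be near $((m-1)x_*,mx_*)$. The following path obeys rule (14).

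1. For $0\le\tau\le my$, we have $\hat A=(m+1)y-\tau$, $\hat B=-\tau$, $\hat C=m\tau$ and $\hat V=-q-k\tau$. At the end, $\hat B$ meets its input.

2. For $my\le\tau\le(m^2+1)y$, the variables $\hat A,\hat C$ decay freely, $\hat B=-m\hat A$, and $\hat V=\max(-q-k\tau,\hat B-1)$. At the end, $\hat A$ meets its input, $\hat C=(m-1)y$, $\hat B=H$ and $\hat V=-\Delta$, where
$$H=m^2(m-1)y,\qquad\Delta=\min\{q+k(m^2+1)y,\ 1-H\}.$$

3. At time $s$ after the end of stage 2, we have $\hat B=H-s$, $\hat V=-\Delta-ks$, $\hat C=\max\{(m-1)y-s,\hat V\}$ and $\hat A=-m\hat C$. This lasts until $-m\hat B$ meets $\hat C$. It meets the line $\hat V$ when $\hat B$ equals
$$x^+=\frac{\Delta+kH}{m+k},$$
and the other line when $\hat B=(m-1)^2y$. If $x^+<(m-1)^2y$, the stage ends with $\hat B=x^+$, $\hat C=\hat V=-mx^+$ and $\hat A=m^2x^+$.

4. Then $\hat A,\hat B,\hat V$ decay freely and $\hat C=-m\hat B$. After a further time $x^+$, the state is $\Gamma(x^+)$.

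This description requires $\Delta>0$, $q+kmy<1$ and $x^+<(m-1)^2y$. At $k=0$ and the central value of $(y,q)$, we have $\Delta=q=mx_*\in(0,1)$ and $x^+=x_*$. The last inequality then reads $1<(m-1)^3$, which is our hypothesis. All three inequalities hold nearby by continuity.

Starting from $\Gamma(x)$ means $y=(m-1)x$ and $q=(m+k)x$. In this case $x^+=\Theta(x)$, where

$$\Theta(x)=\min\Big\{\Big(1+\frac{k(m-1)(m^3+1)}{m+k}\Big)x,\ \ \frac{1-(1-k)m^2(m-1)^2x}{m+k}\Big\}.$$

For small $k>0$, both slopes exceed one in modulus. Fix a small $\delta>0$ and let

$$\mathcal J=[x_*-(1+m(m-1)^2)\delta,\ x_*+\delta].$$

For sufficiently small $k>0$, the map $\Theta$ sends $\mathcal J$ into its interior. Fix such a $k$.

*Step 3: convergence of the return map.* In the six-dimensional section $\hat b=0$, take the box

$$\mathcal B=\{\Gamma(x)+\mathbf n:\ x\in\mathcal J,\ |\mathbf n|\le d\},$$

where $\mathbf n$ ranges over a five-dimensional complement of the line $\Gamma$. Let $L\to\infty$, with initial points converging in $\mathcal B$.

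The lower bounds $\hat X(\tau)\ge\hat X(0)-r\tau$ always hold. They show that $\hat a$ and $\hat b$ decay freely on a short interval $[0,\tau_0]$, where $\tau_0$ does not depend on small $d$. By (13), for $0<\tau\le\tau_0$, the proteins $\hat A$ and $\hat B$ converge to

$$\max(\hat a(0),\hat A(0))-\tau\qquad\text{and}\qquad\max(0,\hat B(0))-\tau .$$

Next, $\hat V$ decays freely. If $d$ is small compared with $\tau_0$, both $\hat c$ and $\hat C$ have met the rising input $-m\hat B$ by time $\tau_0$. After a time shift of order $d$, the limiting state is thus in stage 1, with $(y,q)$ depending continuously on the initial point. The mRNAs $\hat a,\hat b$ may lie $O(d)$ below their proteins. This does not affect the proteins, and the gaps close when the proteins meet their inputs.

The rest of the cycle can be split into three closed intervals, on each of which one mRNA stays strictly above its input:

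- $\hat a$, up to the middle of stage 2;
- $\hat c$, from then until shortly after stage 3 begins;
- $\hat b$, from then until shortly after the return.

Assume convergence at the start of one of these intervals. Stop the true solution if the input of that mRNA exceeds its limiting value by half the margin. Up to this stopping time, the mRNA converges to its freely decaying line. Applying (14) successively around the ring, and to $\hat V$ after $\hat B$, gives convergence of all the other variables. This includes the input in question, so the stopping time is not reached for large $L$. Convergence therefore holds over the whole cycle.

Near the return, $d\hat b/d\tau=-1+o(1)$, so the crossing is transversal. Since the initial points were an arbitrary convergent sequence, the continuous return map $F_L$ converges uniformly on $\mathcal B$ to a continuous map $F_\infty$. The image of $F_\infty$ lies on the line $\Gamma$, and $F_\infty\circ\Gamma=\Gamma\circ\Theta$. For small $d$, it maps $\mathcal B$ into its interior.

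*Step 4: the horseshoe.* A continuous piecewise linear interval map whose slopes all exceed one in modulus has positive entropy. By Misiurewicz's theorem, its iterates then have horseshoes with arbitrarily many branches [23]. Hence there are $n\geq1$ and disjoint closed intervals $\mathcal J_0,\mathcal J_1\subset\mathcal J$ such that $\Theta^n$ sends the two endpoints of each to strictly opposite sides of $\mathcal J_0\cup\mathcal J_1$.

Choose $d$ small and then $L$ large. The end faces of the two sub-boxes over $\mathcal J_0,\mathcal J_1$ have the same crossing property under $F_L^n$, and the images of the sub-boxes satisfy $|\mathbf n|<d$. These are covering relations with one expanding direction. They imply that every bi-infinite itinerary through the two sub-boxes is realised by an orbit [18, 24]. So $F_L^n$ has a compact invariant set that factors onto the full two-shift. Return times are bounded above and below, so the flow has positive entropy.

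The covering relations are strict inequalities on compact sets, and the crossings are transversal. They therefore persist for all large finite $\alpha$ and all nearby parameters. ∎

**Remark 3.** The invariant set in Theorem 2 consists of synchronous states, and we do not claim that it attracts an open set of initial conditions. The set in Theorem 1 does attract an open set, and it lies near an anti-phase oscillation.

## 5 Conclusion

We have shown that two repressilators coupled by quorum sensing admit

- robust chaos for large Hill coefficients, with expansion along every trajectory of an open region and persistence under weak noise, and
- positive topological entropy for every Hill coefficient above two.

This establishes, on open sets of parameters, the two dynamical premises of the estimation study [7]. We give no numerical threshold for the Hill coefficient in Theorem 1 and no lower bound on the size of the parameter sets. Whether the attractor seen at the standard parameter vector is robustly chaotic remains open.

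## Appendix: proof of Lemma 1

(a) We use the standard cone criterion [14, 25]. Extend $E^s$ and $E^c$ continuously to a neighbourhood of $\Lambda$, and take disjoint cones of fixed width around them. By (2), we can choose $T$ so that on $\Lambda$, for $T\le t\le2T$:

- $D\phi_t$ maps the cone around $E^c$ strictly into itself;
- $D\phi_t$ multiplies the volume of every $k$-plane in that cone by at least 4;
- $(D\phi_t)^{-1}$ maps the cone around $E^s$ strictly into itself and expands its vectors by at least 4.

For the second property, note that projection onto $E^c$ along $E^s$ commutes with $D\phi_t$ and has bounded distortion on planes in the cone.

Let $U$ be a small sublevel set of a Lyapunov function for $\Lambda$, so that $\phi_t(\bar U)\subset U$ for $t>0$. By compactness, this inclusion and the three properties, with 2 in place of 4, hold on $\bar U$ for all maps $C^1$-close to $\phi_t$, $T\le t\le 2T$. A composition of $n$ such maps multiplies some $k$-volume by at least $2^n$, so its derivative has norm at least $2^{n/k}$. For a perturbed flow, intersecting the iterated cones gives a splitting that satisfies (2) on the maximal invariant set in $U$.

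(b) Let the stable eigenvalues have real parts below $-2\lambda_0<0$. Near the equilibrium, in an adapted norm, vectors tangent to the centre manifold grow at exponential rates between $-\lambda_0/2$ and $\lambda_0/2$. The manifold attracts nearby orbits with asymptotic phase, and it carries a complementary invariant bundle that contracts at rate at least $\lambda_0$ [19]. The set is therefore attracting in the full space. Adding this bundle to $E^s$ gives (2) with the same $E^c$.

(c) First take $\Omega=0$ and $R_1=R_2=0$. Let $\phi_t$ be the flow of $F$, with attracting set $\Lambda$, and write $\xi_t=\phi_t(\xi)$. Over the product of the circle with $\Lambda$, define

$$\hat E^c=\mathbb R\oplus E^c,\qquad\hat E^s=\Big\{\Big(-\int_0^\infty DH(\xi_s)D\phi_s\,\mathbf v\,ds,\ \mathbf v\Big):\mathbf v\in E^s\Big\}.$$

Both bundles are continuous and invariant, and $\hat E^s$ contracts at the same rate as $E^s$. On $\hat E^c$ the derivative is triangular, with the same determinant as on $E^c$. Its inverse has norm at most

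$$K'(1+t)\max_{0\le s\le t}\|D\phi_{-s}|_{E^c(\xi_t)}\|.$$

For $0\le s\le t$, (2) also gives

$$\|D\phi_t|_{E^s(\xi)}\|\,\|D\phi_{-s}|_{E^c(\xi_t)}\|\le Ke^{-\lambda(t-s)}\cdot Ke^{-\lambda s}=K^2e^{-\lambda t}.$$

Hence (2) holds for the extension, with exponent $\lambda/2$.

The neighbourhood and the cones in (a) can be chosen invariant under rotations of $\varphi$. For general $\Omega$, use the coordinate $\varphi-\Omega t$. The remainders become time-dependent but keep their spatial $C^1$ norms. So for $T\le t\le2T$, the time-$t$ map is a rotation composed with a map that is $C^1$-close to the unperturbed one, uniformly in $\Omega$. The argument of (a) then applies. ∎
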